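# Aligning Every Region at Once: Optimal Rates and the Role of Hierarchy in Local Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local contrastive learning asks one model to match the semantic affinities inside many regions, from coarse to fine. We determine how much these regions compete, by comparing a single model with the best encoder chosen separately for each region. We make no assumption on the data. For arbitrary overlapping regions, we construct one affinity model that matches all these specialists simultaneously. Up to a logarithm, its excess loss in each region is the minimax rate for learning that region alone. For nested regions, we attain this rate at any fixed temperature with a single embedding whose inverse temperature grows linearly with the depth. Lower bounds show that this linear growth is necessary, and that a symmetric encoder fails at every dimension and temperature. They also show that the hierarchy is essential: for crossing partitions, the required inverse temperature can be superpolynomial.

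## 1 Introduction

Contrastive learning (CL) fits the similarities of an embedding to a graph of semantic affinities defined by data augmentation [2, 3]. The usual objective averages over the whole graph, so a limited encoder can neglect fine-grained structure. Huang, Li and Ding [1] address this with *AMA-alignment*. They attach a local contrastive loss to each region at several scales and direct training toward the worst regions. Their analysis concerns convergence to a stationary point.

This leaves open the question behind their method: **can one model be well aligned in all regions at once, and at what price?** We use the strongest natural benchmark. Each region may choose its own *specialist* from a class of encoders, and our one model must match all of them.

There are three obstacles. **1)** The local loss is normalized inside its region. Hence one pair incurs different losses in different regions, and overlapping specialists may contradict each other. **2)** A fine region receives few samples, so its guarantee should not pay for learning all the other regions. **3)** The output should be an embedding, but the usual way to obtain fast rates for a misspecified logarithmic loss is to mix probabilities, which destroys the inner-product form.

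**Our results and contributions.** Let $\mathcal H$ be a class of encoders at inverse temperature $\beta$, and let there be $M$ regions. Write $n_C$ for the number of positive pairs available in region $C$.

- **Regions do not compete statistically** (Theorem 3.2). For any regions, one affinity model has excess loss $\tilde O(\ln(M|\mathcal H|)/n_C)$ in every region. The bound does not depend on the temperature.
- **On a hierarchy, one embedding suffices** (Theorem 3.4). For nested regions of depth $S$, an embedding with two heads has excess loss $O(\beta\ln(M|\mathcal H|)/n_C)$ in every region, at inverse temperature $O(\beta S)$.
- **The rate and the structural requirements are necessary** (Section 4). The rate is optimal, a symmetric encoder is insufficient, and $\Omega(\beta S)$ is required. For $S$ crossing partitions and excess loss $\varepsilon$, no inverse temperature polynomial in $S$, $\beta$ and $1/\varepsilon$ suffices.

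### 1.1 Other Related Works

Generalization bounds for CL concern a global risk [3, 4, 5]. Nguyen et al. [6] describe global minimizers on hierarchical data. To our knowledge, no earlier result compares one contrastive model with the specialists of all regions.

Our benchmark comes from multi-group learning [7, 8] and minimax regret [10]. Tosh and Hsu [8] obtain the rate $n_C^{-1/2}$ with a randomized predictor, for bounded losses that do not depend on the group. Deng and Hsu [9] treat nested groups by top-down replacement, and Algorithm 2 follows their outline.

Algorithm 1 combines specialist experts [11] with the stationary-distribution method for internal regret [13, 14]. Chernov and Vovk [12] give online guarantees when experts use different proper losses. Our high-probability analysis uses the shifted losses of [15]. We add the representation of local contrastive losses by Markov matrices, which yields one deterministic model for all regions.

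The local step of Algorithm 2 is related to star and midpoint aggregation [16, 17]. Proper logistic regression pays exponentially in the norm for fast rates [18], whereas improper methods do not [19, 20]. A quadratic lower bound like ours appears in [20]. Here it serves to keep the model an embedding through arbitrarily many levels.

## 2 Preliminaries

### 2.1 Formulation for Local Contrastive Learning

Let $X$ be a set of $N$ views and let $P$ be the law of a positive pair $(x,y)$. We call $P$ an *augmentation graph* if $x$ and $y$ are i.i.d. given a latent variable. Our upper bounds hold for every $P$. All our lower bounds use augmentation graphs.

A *score* is a function $f:X\times X\to\mathbb R$. An *encoder score* at inverse temperature $\beta$ has the form $\beta\langle g(x),g(y)\rangle$ with unit vectors $g(x)$. A *region* is a set $C\subseteq X$ with $p_C=P(C\times C)>0$. Let $P_C$ be $P$ conditioned on $C\times C$. This is the local affinity submatrix of [1, Eq. (9)], normalized.

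**Definition 1** (Local loss). The loss of $f$ in $C$ is
$$L_C(f)=-\mathbb E_{P_C}\ln q_f(y\mid x,C),\qquad q_f(y\mid x,C)=\frac{e^{f(x,y)}}{\sum_{y'\in C}e^{f(x,y')}}.$$
The loss $L_{C,K}$ replaces the denominator by $e^{f(x,y)}+\sum_{i=1}^Ke^{f(x,y_i)}$ and averages over independent uniform $y_i\in C$. We set $L_{C,\infty}=L_C$.

**Definition 2** (Local regret). For a finite class $\mathcal H$ of scores,
$$\mathrm{Reg}_C(f)=L_C(f)-\min_{h\in\mathcal H}L_C(h).$$

Up to a term independent of $f$, the loss $L_C(f)$ is the average KL divergence between the rows of the semantic and representation affinity matrices on $C$. Regret therefore measures misalignment beyond that of the specialist.

### 2.2 Embeddings and Their Temperature

Let $\|f\|$ be the least $A$ such that $f(x,y)=A\langle u(x),v(y)\rangle$ for vectors of length at most one. This is the factorization norm $\gamma_2$ [21]. It is the inverse temperature needed to realize $f$ with two heads $u,v$. We use four standard facts:

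1. $\max|f|\le\|f\|$, with equality if $f$ depends only on $x$.
2. $\|ff'\|\le\|f\|\|f'\|$ for entrywise products, by tensoring the vectors.
3. Restriction to a block does not increase the norm.
4. The norm of a block-diagonal score is the largest norm of a block, by placing the blocks in orthogonal subspaces.

Integrating $\tanh s\ge s/(1+s)$ for $s\ge0$ gives
$$\ln\cosh(z/2)\ge\frac{z^2}{8+4|z|}.\tag{1}$$

## 3 Method

**Overview.** Section 3.1 turns each specialist into a Markov matrix that edits the current model. Section 3.2 finds a model that no edit can substantially improve. Section 3.3 builds an embedding when the regions are nested. Proofs are in Appendix A.

### 3.1 Local Alignment as a Markov Edit

An *edit* $T$ assigns to each anchor $x$ a Markov matrix $T_x$ on $X$ with no zero column. Applying it to the softmax of $f(x,\cdot)$ raises the log-probability of $y$ by
$$\ell_T(f;x,y)=\ln\sum_{y'}e^{f(x,y')}T_x(y',y)-f(x,y).\tag{2}$$
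This quantity is convex in $f$.

**Lemma 3.1.** *For every region $C$, score $h$ and $K\in\{1,2,\dots,\infty\}$, there is an edit $T$, not depending on $P$, such that for all $f$,*
$$p_C\big(L_{C,K}(f)-L_{C,K}(h)\big)\le\mathbb E_P\,\ell_T(f;x,y).$$

### 3.2 Adaptive Aggregation over Arbitrary Regions

Fix a countable list of triples $(C_j,h_j,K_j)$ with weights $\omega_j>0$ summing to one. Let $T_j$ be their edits.

**Algorithm 1** (Aggregation of edits)

**Input:** i.i.d. pairs $(x_t,y_t)_{t\le n}$ from $P$. Set $w_{1,j}=\omega_j$.

For $t=1,\dots,n$:

1. Form $\bar T_t=\sum_jw_{t,j}T_j/\sum_jw_{t,j}$.
2. For each $x$, let $q_t(\cdot\mid x)$ be the unique probability vector with
$$q=\tfrac n{n+1}\,q\,\bar T_{t,x}+\tfrac1{n+1}\,\mathrm{Unif}(X).$$
3. Put $f_t=\ln q_t$ and $w_{t+1,j}=w_{t,j}\big(1+e^{\ell_{T_j}(f_t;x_t,y_t)}\big)/2$.

**Output:** $\hat f=\frac1n\sum_tf_t$.

**Theorem 3.2** (All regions at once). *Let $B=\ln((n+1)N)$. For every $P$, with probability at least $1-\delta$, simultaneously for all $j$,*
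$$L_{C_j,K_j}(\hat f)-L_{C_j,K_j}(h_j)\le\frac{(8B+18)\ln\frac1{\delta\omega_j}+1}{n\,p_{C_j}}.$$
*For each $j$, the expectation of the left side is at most $(2\ln(1/\omega_j)+1)/(np_{C_j})$.*

Uniform weights on all pairs of a region and a specialist give the rate stated in the introduction, with $n_C=np_C$. Two choices of the list are of particular interest.

- **All caps at all scales.** By Sauer's lemma, an encoder into $\mathbb R^D$ has at most $(N+1)^{D+1}$ distinct spherical caps on $X$. We can therefore include every cap of every encoder in $\mathcal H$, with $\ln(1/\omega_j)=O(\ln|\mathcal H|+D\ln N)$. The guarantee then covers caps drawn after training.
- **Any local training method.** Train one specialist for each of $M$ regions on separate data, and take $K_j=\infty$. Algorithm 1 merges them in time polynomial in $n$, $N$ and $M$, losing $\tilde O(\ln M/(np_C))$ in region $C$.

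### 3.3 One Embedding for a Hierarchy

A *hierarchy* is a tree of regions with root $X$ at depth zero, in which the children of a region are disjoint subsets of it. Assume $\beta\ge1$ and $\|h\|\le\beta$ for all $h\in\mathcal H$. Within a region $C$, write
$$h^\circ(x,y)=h(x,y)-\ln\Big(\frac1{|C|}\sum_{y'\in C}e^{h(x,y')}\Big).$$
Then $\|h^\circ\|\le2\|h\|$ and $L_C(h)=\ln|C|-\mathbb E_{P_C}h^\circ$.

For a hierarchy with at most $M$ regions, set
$$\kappa=288\beta,\qquad\iota=\ln\big(2M(|\mathcal H|+1)^2/\delta\big).$$

**Algorithm 2** (Hierarchical alignment)

Start with $f=0$ and visit the regions from the top down. Region $C$ inherits $\phi_0$, the local model of its parent restricted to $C\times C$. At the root, $\phi_0=0$.

1. Draw $n_C$ fresh pairs from $P_C$. Let $\hat{\mathbb E}$ be their empirical mean and put $\xi=\kappa\iota/n_C$.
2. Choose $h,h'\in\mathcal H\cup\{\phi_0\}$ maximizing
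$$U(h,h')=\hat{\mathbb E}\Big[\frac{h^\circ+h'^\circ}2+\frac{(h^\circ-h'^\circ)^2}\kappa\Big].$$
3. If $U(h,h')\le\hat{\mathbb E}\phi_0^\circ+6\xi$, take the local model $\phi_C=\phi_0$. Otherwise take
$$\phi_C=\frac{h+h'}2+\frac{4(h^\circ-h'^\circ)^2}\kappa.\tag{3}$$
4. Add $\phi_C^\circ-\phi_0^\circ$ to $f$ on $C\times C$.
5. Choose the children of $C$ in any way, for example by clustering the current embedding.

**Sketch of Algorithm 2.** The square in (3) recovers part of the benefit of mixing probabilities, and it is itself an inner product. The averaging halves the inherited norm, so repeated squaring causes no blow-up. Step 4 changes the affinities inside $C$ while preserving their row sums.

**Lemma 3.3** (Safe local update). *If $\|\phi_0\|\le2\beta$, then $\|\phi_C\|\le2\beta$. With probability at least $1-\delta/M$, also*
$$L_C(\phi_C)\le L_C(\phi_0)\qquad\text{and}\qquad\mathrm{Reg}_C(\phi_C)\le13\xi.$$

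The first inequality has no error term. This is why a coarse region does not pay for the estimation errors of its many descendants.

**Theorem 3.4** (One embedding for all scales). *Suppose the hierarchy has depth at most $S$. For every $P$, the output of Algorithm 2 satisfies $\|f\|\le8\beta(S+1)$. With probability at least $1-\delta$, in every region,*
$$\mathrm{Reg}_C(f)\le\frac{13\kappa\iota}{n_C}=O\Big(\frac{\beta\ln(2M|\mathcal H|/\delta)}{n_C}\Big).$$
*At an additional regret $\varepsilon\le1$, the score can be realized by unit-vector heads of dimension $O(\beta^2(S+1)^2\varepsilon^{-2}\ln(2N))$ at inverse temperature $16\beta(S+1)$. If $P$ is known, some $f$ with $\|f\|\le8\beta(S+1)$ has regret at most zero in every region.*

The pairs may be sampled inside each region. Alternatively, splitting one sample of size $n$ among the levels gives $n_C\approx np_C/(S+1)$.

## 4 Lower Bounds

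In this section all specialists are encoder scores. Proofs are in Appendix B. First, the rate cannot be improved even for one region.

**Proposition 4.1.** *There is a constant $c>0$ with the following property. Let $d\ge1$ be an integer, $p\in(0,1]$ and $np\ge d$. There are a set $C$ and $2^d$ specialists with $\beta=1$ such that every estimator using $n$ pairs has expected regret at least $cd/(np)$ in $C$, on some augmentation graph with $p_C=p$.*

Second, the two heads cannot be tied.

**Theorem 4.2** (Symmetric encoders fail). *There are an augmentation graph, a hierarchy of depth one, and two one-dimensional specialists with $\beta=1$ such that every score $f(x,y)=\langle z_x,z_y\rangle$ has regret greater than $0.1$ in some region. The vectors $z_x$ may have any dimension and any lengths.*

On these regions, no reweighting of the losses of a symmetric encoder removes the conflict. This includes the reweighting of [1]. By Theorem 3.4, a fixed linear head on one branch does remove it: take the shared encoder $(u,v)/\sqrt2$ and let the head map $(u,v)$ to $(v,0)$.

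Third, the dependence on the depth is tight.

**Theorem 4.3** (The price of depth). *For every $\beta\ge16$ and $S\ge1$, there are an augmentation graph, a hierarchy of depth $S$, and specialists at inverse temperature $\beta$ such that regret at most $1$ in every region forces $\|f\|\ge\beta S/16$.*

Finally, Theorem 3.4 needs nested regions.

**Theorem 4.4** (The price of crossing). *Let $S\ge2$, $1\le k\le S$ and $\varepsilon=10^{-4}(12k)^{-k}$. There are an augmentation graph, $S$ partitions of $X$, and two specialists with $\beta=O(Sk\ln(2k))$ with the following property. If $f$ has regret at most $\varepsilon$ on $X$ and on every cell, then*
$$\|f\|\ge\frac1{44}\binom Sk.$$

For $k\approx\ln S/\ln\ln S$, both $\beta$ and $1/\varepsilon$ are polynomial in $S$, yet $\|f\|\ge S^{\Omega(\ln S/\ln\ln S)}$. For $k=\lfloor S/2\rfloor$, the bound is exponential in $S$. Nested partitions allow zero regret at norm $O(\beta S)$. The distinction matters because clustering separately at each scale, as in [1], need not give nested partitions.

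## 5 Conclusion

Matching a specialist in every region costs, up to logarithms, no more data than learning each region alone. The competition between regions comes from the geometry of the model. Two heads and nested regions remove it, at an inverse temperature of order $\beta S$.

**Limitation.** Algorithm 1 enumerates its list, and Algorithm 2 assumes an exact empirical maximization. Both compute normalizers exactly. Theorem 3.4 treats only $K=\infty$. We do not know whether the factor $B$ in Theorem 3.2, the factor $\beta$ in the rate of Theorem 3.4, or the dimension bound can be improved.

## A Omitted Proofs in Sec. 3

### A.1 Proof of Lemma 3.1

The matrix $T_x$ leaves a state $y'$ fixed unless $x,y'\in C$, and it never moves a state out of $C$. Hence $\ell_T=0$ outside $C\times C$. It remains to define the moves for $x,y'\in C$.

For $K=\infty$, move to a draw from $q_h(\cdot\mid x,C)$. On $C\times C$ we then have $\ell_T=\ln q_h(y\mid x,C)-\ln q_f(y\mid x,C)$, so the claim holds with equality.

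For finite $K$, set $y_0=y'$ and draw $y_1,\dots,y_K$ uniformly from $C$. Move to $y_i$ with probability $s_i^h=e^{h(x,y_i)}/\sum_{l=0}^Ke^{h(x,y_l)}$. For $y\in C$, exchanging the indices $0$ and $i$ gives
$$\sum_{y'}e^{f(x,y')}T_x(y',y)=|C|^{-K}\sum_{y_0,\dots,y_K}\sum_ie^{f(x,y_0)}s_i^h\,\mathbf 1[y_i=y]=\mathbb E\Big[s_0^h\sum_ie^{f(x,y_i)}\,\Big|\,y_0=y\Big].$$
Thus $e^{\ell_T}=\mathbb E[s_0^h/s_0^f\mid y_0=y]$. By Jensen's inequality, $\ell_T\ge\mathbb E[\ln s_0^h-\ln s_0^f\mid y_0=y]$. Averaging over $P$ proves the claim. $\square$

### A.2 Proof of Theorem 3.2

Write $\ell_{t,j}=\ell_{T_j}(f_t;x_t,y_t)$ and $\psi_{t,j}=\ln\big((1+e^{\ell_{t,j}})/2\big)$.

**Total weight.** The equation defining $q_t$ gives
$$\frac{\sum_jw_{t,j}e^{\ell_{t,j}}}{\sum_jw_{t,j}}=\frac{\big(q_t(\cdot\mid x_t)\bar T_{t,x_t}\big)(y_t)}{q_t(y_t\mid x_t)}\le1+\frac1n.$$
The total weight therefore grows by a factor of at most $1+1/(2n)$ per step. Consequently, for every $j$,
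$$\sum_t\psi_{t,j}\le\ln(1/\omega_j)+\tfrac12.\tag{4}$$

**Concentration.** Drop the indices. Since $q_t\ge e^{-B}$, we have $\ell\le B$. Hence $-\ln2\le\psi\le B$, and $|\psi|\le\min(B,|\ell|)$. Put $\lambda=1/(4B+8)$. By (1),
$$\psi-\ell/2=\ln\cosh(\ell/2)\ge\ln\cosh(\psi/2)\ge\lambda\psi^2.\tag{5}$$
Since $|\lambda\psi|\le1$, it follows that
$$e^{-\lambda\psi}\le1-\lambda\psi+\lambda^2\psi^2\le1-\lambda\ell/2.$$

Let $\mu_{t,j}=\mathbb E_P\ell_{T_j}(f_t;x,y)$, the conditional mean of $\ell_{t,j}$ given the past. By the last display, $\exp\big(\lambda\sum_{s\le t}(\mu_{s,j}/2-\psi_{s,j})\big)$ is a supermartingale. Apply Markov's inequality with failure probability $\delta\omega_j$, take a union bound, and use (4). With probability at least $1-\delta$, for all $j$,
$$\sum_t\mu_{t,j}\le2\ln\frac1{\omega_j}+1+\frac2\lambda\ln\frac1{\delta\omega_j}.$$
Also, (4) and (5) give $\mathbb E\sum_t\mu_{t,j}\le2\ln(1/\omega_j)+1$.

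**Averaging.** By convexity of (2), $\mathbb E_P\ell_{T_j}(\hat f;x,y)\le\frac1n\sum_t\mu_{t,j}$. Lemma 3.1 now gives both claims. $\square$

### A.3 Proof of Lemma 3.3

Expectations $\mathbb E$ are under $P_C$. We condition on the earlier data, so $\phi_0$ is fixed.

**Norm.** Two distinct candidates satisfy $\|h\|+\|h'\|\le3\beta$. Hence $\|h^\circ-h'^\circ\|\le6\beta$ for every pair of candidates. Formula (3) is never applied to $(\phi_0,\phi_0)$, because $U(\phi_0,\phi_0)=\hat{\mathbb E}\phi_0^\circ$. When it is applied,
$$\|\phi_C\|\le\frac{3\beta}2+\frac{4(6\beta)^2}\kappa=2\beta.$$

**Normalization.** Let $a=h^\circ$ and $b=h'^\circ$ for the maximizing pair. Since $|a-b|\le6\beta$ and $\beta\ge1$, inequality (1) gives
$$\frac{a+b}2+\frac{4(a-b)^2}\kappa\le\frac{a+b}2+\ln\cosh\frac{a-b}2=\ln\frac{e^a+e^b}2.$$
So the exponential of the left side has row means at most one. The left side differs from (3) by a function of $x$. Therefore, when (3) is used,
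$$\phi_C^\circ\ge\frac{a+b}2+\frac{4(a-b)^2}\kappa.\tag{6}$$

**Concentration.** For normalized candidates $c,c'$, put $V_{cc'}=\hat{\mathbb E}(c-c')^2/\kappa$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{z^2}\le1+2z^2$. Apply these to $z=(c-c')/\kappa$ and use the Chernoff method. Each of the inequalities
$$\mathbb E(c-c')\ge\hat{\mathbb E}(c-c')-V_{cc'}-\xi,\qquad V_{cc'}\le\frac{2\,\mathbb E(c-c')^2}\kappa+\xi\tag{7}$$
then fails with probability at most $e^{-\iota}$. Both hold for all ordered pairs with probability at least $1-\delta/M$. Assume this event, and write $a_0=\phi_0^\circ$.

**Case 1: $\phi_0$ is kept.** Every candidate $c$ satisfies $U(a_0,c)\le\hat{\mathbb E}a_0+6\xi$, that is, $\hat{\mathbb E}(c-a_0)+2V_{a_0c}\le12\xi$. By (7), $\mathbb E(c-a_0)\le13\xi$, as required.

**Case 2: formula (3) is used.** Define
$$\Gamma(c)=\hat{\mathbb E}\Big[\frac{a+b}2-c\Big]+2V_{ab}.$$
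Maximality gives $2U(a,b)\ge U(a,c)+U(b,c)$, which rearranges to $\Gamma(c)\ge V_{ac}+V_{bc}$. By (6) and (7),
$$\mathbb E(\phi_C^\circ-c)\ge\Gamma(c)-\frac{V_{ac}+V_{bc}}2-3\xi\ge\frac{\Gamma(c)}2-3\xi.$$
Since $\Gamma(c)\ge0$, the regret is at most $3\xi$. Moreover, $\Gamma(a_0)\ge U(a,b)-\hat{\mathbb E}a_0>6\xi$. Hence $L_C(\phi_C)\le L_C(\phi_0)$. $\square$

### A.4 Proof of Theorem 3.4

By induction, every local model has norm at most $2\beta$. With probability at least $1-\delta$, the conclusions of Lemma 3.3 hold at every visited region.

**Regret.** When $C$ is reached, $f$ equals $\phi_0^\circ$ plus a function of $x$ on $C\times C$. This holds at the root. Step 4 passes the property to the children, and updates in disjoint regions do not affect it.

Step 4 therefore sets $L_C(f)=L_C(\phi_C)$. It also preserves $\sum_{y\in C}e^{f(x,y)}$ for each $x$, so no normalizer of an ancestor $C'$ changes. Thus $L_{C'}(f)$ changes by exactly
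$$\frac{p_C}{p_{C'}}\big(L_C(\phi_C)-L_C(\phi_0)\big)\le0.$$
At termination, $L_C(f)\le L_C(\phi_C)$ for every region, which proves the regret bound.

**Norm.** The updates at one depth form a block-diagonal score. Each block has norm at most $\|\phi_C^\circ\|+\|\phi_0^\circ\|\le8\beta$. Summing over the depths gives $\|f\|\le8\beta(S+1)$.

**Dimension.** Put $\gamma=\varepsilon/(16\beta(S+1))$. By the Johnson–Lindenstrauss lemma [22], any $2N$ vectors of length at most one can be mapped to dimension $O(\gamma^{-2}\ln(2N))$ with all inner products and squared lengths changed by at most $\gamma$. Apply this to the two heads. Each score changes by at most $\varepsilon/2$, so each loss changes by at most $\varepsilon$. Divide the vectors by $\sqrt2$, double the inverse temperature, and pad each head to unit length in its own extra coordinate.

**Known $P$.** Take $\phi_C$ to minimize $L_C$ over $\mathcal H\cup\{\phi_0\}$. The same argument gives regret at most zero. $\square$

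## B Omitted Proofs in Sec. 4

### B.1 Proof of Proposition 4.1

Let $C=[d]\sqcup A$ with $|A|=d$, and add one point $o$ outside $C$. Put $\theta^2=d/(4e^2np)$, so that $\theta\le1/2$. For $\sigma\in\{\pm1\}^d$, map $k\in[d]$ to $(\theta\sigma_k,\sqrt{1-\theta^2})$ and every other point to $(1,0)$. Let $h_\sigma$ be the resulting score.

Let $P_\sigma$ give mass $1-p$ to $(o,o)$, and spread mass $p$ on $C\times C$ in proportion to $e^{h_\sigma}$. This is an augmentation graph, because for unit vectors $z,z'$ and a standard Gaussian $\zeta$,
$$e^{\langle z,z'\rangle}=e^{-1}\,\mathbb E\big[e^{\langle\zeta,z\rangle}e^{\langle\zeta,z'\rangle}\big].$$

Flipping one sign changes at most a $1/d$ fraction of the entries on $C\times C$, each by at most $2\theta$. Along the segment between the two scores, the law on $C\times C$ has density at most $e^2$ relative to uniform. The second derivative of its log-normalizer is thus at most $4e^2\theta^2/d$. The two sample laws therefore have KL divergence at most $2e^2np\theta^2/d=1/2$. Under this bound, Assouad's lemma [23] says that every estimator of $\sigma$ makes at least $d/4$ errors in expectation, for some $\sigma$.

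At anchor $k$, the log-odds of $y\in A$ equal $\theta\sigma_k-1+r$ with $0\le r\le2\theta^2$. They lie in $[\theta-1,0]$ if $\sigma_k=1$, and in $[-3/2,-1]$ otherwise. The corresponding ranges of probabilities are $\Omega(\theta)$ apart. Estimate $\sigma_k$ by thresholding $q_f(A\mid k,C)$ at the middle of this gap.

By Pinsker's inequality, each error costs KL divergence $\Omega(\theta^2)$ in row $k$. That row has $P_C$-mass at least $e^{-2}/(2d)$. Since $h_\sigma$ is exact on $C$, the regret equals the average row divergence. Its expectation is therefore $\Omega(\theta^2)$. $\square$

### B.2 Proof of Theorem 4.2

Let $X=[m]\times\{\pm1\}$ and $\eta=m^{-1/2}$. With probability $1-\eta$, the two views share a uniform sign and have independent uniform indices. With probability $\eta$, they share a uniform index and have independent uniform signs. The regions are $X$ and the sets $C_i=\{i\}\times\{\pm1\}$. The specialists are the constant encoder and the sign encoder. Put $d_i=z_{i,+}-z_{i,-}$.

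**Suppose $\|d_i\|^2\ge2$ for some $i$.** Under $P_{C_i}$, the signs differ with a probability $\rho$ that tends to $1/2$ as $m\to\infty$. An anchor whose own score exceeds that of the other point by $t$ has loss $\varphi(t)=\ln(1+e^{-t})+\rho t$. The mean of $t$ over the two anchors is $\|d_i\|^2/2\ge1$.

For large $m$, the function $\varphi$ is convex and increases on $[1,\infty)$. The regret against the constant encoder is thus at least
$$\varphi(1)-\ln2\longrightarrow\ln\cosh(1/2)>0.12.$$

**Suppose $\|d_i\|^2<2$ for all $i$.** Since losses are nonnegative, we may keep only the shared-sign component of $L_X$. There the pair is $(i,a),(j,a)$, with $i,j,a$ independent and uniform. Predicting $j$ costs at least $\ln m$ on average. Predicting the sign given $j$ costs $\ln(1+e^{-s})$, where $s=a\langle z_{i,a},d_j\rangle$.

We have $\mathbb Es=\frac12\|\frac1m\sum_id_i\|^2\le1$. By Jensen's inequality,
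$$L_X(f)\ge(1-\eta)\big(\ln m+\ln(1+e^{-1})\big).$$
The sign encoder has loss $\ln m+\ln(1+e^{-2})+\eta$. The difference of these two expressions tends to a limit greater than $0.18$.

Both bounds are uniform in $f$, so a sufficiently large $m$ proves the theorem. $\square$

### B.3 Proof of Theorem 4.3

Let $X$ be the leaves of a complete tree of depth $S$ and arity $b=\lceil e^\beta\rceil$. The regions are its nodes. Choose a depth $D\in\{0,\dots,S\}$ with $\Pr(D\ge s)=2^{-s}$, then a uniform node at that depth, and then two independent uniform leaves below it. The specialists are $h_s=\beta\,\mathbf 1[x_{s+1}=y_{s+1}]$ for $0\le s<S$.

Condition on the two leaves sharing a node at depth $s<S$. The event $D\ge s$ has weight $2^{-s}$. The remaining weight is
$$\sum_{t<s}2^{-t-1}b^{t-s}\le\frac{2^{-s}}{b-2}.$$
Hence, conditionally, $\Pr(D>s)\ge1/4$ and $\mathbb E(D-s)_+\le1$. In every region $C$ at depth $s$, it follows that
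$$\ln|C|-L_C(h_s)\ge\frac\beta4-\ln\Big(1+\frac{e^\beta-1}b\Big)\ge\frac\beta4-\ln2.$$

Let $F_t$ be the mean of $f$ over two independent leaves of a uniform node at depth $t$. Anchors are uniform in each region. By Jensen's inequality, the mean of $\ln|C|-L_C(f)$ over depth $s$ is at most $\mathbb EF_{\max(D,s)}-F_s$, under the same conditioning. Regret at most one therefore forces
$$\mathbb EF_{\max(D,s)}-F_s\ge\frac\beta4-\ln2-1>\frac\beta8.\tag{8}$$

Choose $s\in\{0,\dots,S\}$ maximizing $F_s-\beta s/8$. If $s<S$, the left side of (8) is at most $\frac\beta8\mathbb E(D-s)_+\le\beta/8$, a contradiction. So $s=S$, and
$$2\|f\|\ge F_S-F_0\ge\beta S/8.\qquad\square$$

### B.4 Proof of Theorem 4.4

**Construction.** Put $W=\lceil\varepsilon^{-1/2}\rceil$, $b=SW+1$ and $X=\mathbb Z_b^S\times\{\pm1\}$. For points $(x,a)$ and $(y,a')$, let $Z=\{s:x_s=y_s\}$ and $J=|Z|$. Define
$$P\propto W^J+aa'=\sum_{\emptyset\ne I\subseteq[S]}(W-1)^{|I|}\,\mathbf 1[I\subseteq Z]+2\cdot\mathbf 1[a=a'].$$
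This is a nonnegative combination of equivalence relations, and hence an augmentation graph. The $s$-th partition groups the points by $x_s$.

Under $P$, the anchor is uniform and independent of $y-x$. Each $s$ belongs to $Z$ independently with probability $1/(S+1)$. Given $Z$, the difference $y-x$ is uniform among the vectors with that zero set. Finally, $\mathbb E[aa'\mid x,a,y]=W^{-J}$.

The specialists are $h_\theta=J\ln W+\theta aa'$ for $\theta\in\{0,1/e\}$. Up to additive constants, they are encoder scores with $\beta=S\ln W+1$. In every region, both predict the law of $y$ exactly.

For a general score $f$, put
$$t=\tfrac12\big[f((x,a),(y,a))-f((x,a),(y,-a))\big].$$
Its loss for predicting $a'$ given $y$ is $\ln2-aa't+\ln\cosh t$. Its expected loss for predicting $y$ is at least that of the specialists. Regret at most $\varepsilon$ in a region therefore implies, under that region's law and for both values of $\theta$,
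$$\mathbb E\big[W^{-J}t-\ln\cosh t\big]\ge\theta\,\mathbb EW^{-J}-\ln\cosh\theta-\varepsilon.\tag{9}$$

For $|u|\le1$, we will use
$$\sup_t\,(ut-\ln\cosh t)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)\le u^2.\tag{10}$$
Let $g_j=\mathbb E_P[t\mid J=j]$.

**The global region forces $g_0$ to be large.** Let $\pi_0=P(J=0)\ge1/e$. With $\theta=1/e$, the right side of (9) is at least $\pi_0/(2e)-\varepsilon$. By (10), the left side is at most $\pi_0g_0+W^{-2}$. Hence
$$g_0\ge\frac1{2e}-2e\varepsilon\ge\frac18.$$

**The cells force $g_1,\dots,g_k$ to be small.** In a cell, $J\ge1$. By (10), $W^{-J}t\le\frac12\ln\cosh t+2W^{-2}$. So (9) with $\theta=0$ gives $\mathbb E\ln\cosh t\le6\varepsilon$.

Average this over all cells of all partitions. Under the averaged law, the mean of $t$ given $J=j$ is $g_j$. For $1\le j\le k$, the event $J=j$ has probability
$$\binom{S-1}{j-1}(S+1)^{-(j-1)}\Big(\frac S{S+1}\Big)^{S-j}\ge\frac{(3k)^{-(j-1)}}e\ge(3k)^{-k}.$$
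Jensen's inequality gives $\ln\cosh g_j\le6\cdot10^{-4}\cdot4^{-k}$. By (1), this implies $|g_j|\le1$, and then $|g_j|\le2^{-k}/16$. Consequently,
$$\sum_{j=0}^k(-1)^j\binom kjg_j\ge\frac18-\frac1{16}=\frac1{16}.\tag{11}$$

**A small norm makes this difference small.** We use symmetrization in the spirit of [24]. Write $f=\|f\|\langle u,v\rangle$. Put $\bar u(x)=(u(x,+)-u(x,-))/2$, and define $\bar v$ in the same way. Then
$$G(z):=\mathbb E_P[t\mid y-x=z]=\|f\|\,\mathbb E_x\langle\bar u(x),\bar v(x+z)\rangle.$$
By Cauchy–Schwarz and Parseval, the Fourier coefficients of $G$ satisfy $\sum_\chi|\hat G(\chi)|\le\|f\|$.

For a $k$-set $I\subseteq[S]$, define the linear functional
$$\Lambda_I(G)=\sum_{I'\subseteq I}(-1)^{|I'|}\,\mathbb E[G(z)\mid Z=I'].$$
A nontrivial character of $\mathbb Z_b$ has mean $-1/(b-1)$ on the nonzero elements. Let $\chi$ be a character of $\mathbb Z_b^S$ with $w$ nontrivial coordinates. The value $\Lambda_I(\chi)$ factors over the coordinates, and it vanishes unless every coordinate in $I$ is nontrivial. Thus all the values vanish if $w<k$. If $w\ge k$, then
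$$\sum_I|\Lambda_I(\chi)|=\binom wk\Big(1+\frac1{b-1}\Big)^k(b-1)^{-(w-k)}\le e,$$
because $\binom wk\le S^{w-k}$ and $b-1\ge S\ge k$.

Summing over the characters gives
$$\binom Sk\sum_{j=0}^k(-1)^j\binom kjg_j=\sum_I\Lambda_I(G)\le e\|f\|.$$
Together with (11) and $16e<44$, this proves the theorem. $\square$
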